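# Optimal Rates for Regression under Targeted Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic regression with the square loss against an adversary who sees the test example and then replaces an $\eta$ fraction of the training set. For binary classification with VC dimension $d$, the optimal excess error in this model is $\tilde\Theta(\sqrt{d\eta})$. We show that regression admits fast rates. Every class of pseudo-dimension $d$ can be learned deterministically with excess risk $\tilde O(d\eta)$, which is optimal up to logarithmic factors. A scale-sensitive form of this bound gives the optimal exponents for monotone and Hölder classes. For the unit ball of every bounded kernel, we determine the minimax excess risk up to a squared logarithm and attain it in polynomial time. The upper bounds hold for all distributions with bounded labels. They rest on predictors in which the components that are easiest to manipulate have the least average effect on the output.

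## 1 Introduction

A learner $\mathcal A$ receives $n$ independent examples from an unknown distribution $\mathcal D$ on $\mathcal X\times[-1,1]$ and must predict the label of a fresh example $(x,y)$. Before training, an adversary who knows both the sample $S$ and $(x,y)$ replaces up to $\eta n$ training examples by arbitrary ones. The learner is compared with the best function in a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$. Writing $\mathcal L_{\mathcal D}(f)=\mathbb E_{\mathcal D}(f(x)-y)^2$, its excess risk is

$$
\mathrm{Ex}(\mathcal A,\mathcal D)=\mathop{\mathbb E}_{S,(x,y)}\Big[\sup_{S':\,d_H(S,S')\le\eta n}\big(\mathcal A(S')(x)-y\big)^2\Big]-\inf_{f\in\mathcal F}\mathcal L_{\mathcal D}(f),
$$

where $d_H$ counts differing examples. We seek the minimax value $\mathcal E(\mathcal F,n,\eta)=\inf_{\mathcal A}\sup_{\mathcal D}\mathrm{Ex}(\mathcal A,\mathcal D)$.

### 1.1 Targeted Poisoning Beyond Classification

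An attacker often cares about one prediction, such as the appraisal of one property or the score of one applicant. A guarantee that the trained model is accurate on average does not address this threat, because a different corruption can be prepared for each target.

The optimal rates for binary classification are known. They are $\Theta(d\eta)$ in the realizable case (Hanneke et al., 2022) and $\tilde\Theta(\sqrt{d\eta})$ in the agnostic case (Chornomaz et al., 2025). To our knowledge, the corresponding question for regression has remained open, even for linear and kernel classes.

Curvature of the loss does not immediately help. The adversary knows $y$, so moving the prediction by $\delta$ increases the loss by order $\delta$ when the labels are noisy. For example, averaging a learner over subsamples of size $b$ gives excess risk $\tilde O(d/b)+O(\eta b)$, which is $\tilde O(\sqrt{d\eta})$ at the best $b$.

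Ridge regression illustrates the difficulty in one dimension. Take a regularization parameter $\lambda\gg\eta$, a covariate identically equal to $\sqrt\lambda$, and labels $\pm1$ with mean $\sqrt\lambda$. Shrinkage costs order $\lambda$, and poison placed at $x=1$ moves the prediction by order $\eta/\sqrt\lambda$. The sum is at least of order $\eta^{2/3}$.

### 1.2 Main Results

We obtain the following minimax rates, up to logarithmic factors, for $n\gtrsim\eta^{-1}\log(2/\eta)$. Here $N(\lambda)$ is the largest effective dimension of the kernel over all designs.

| Class | Excess risk |
|---|---|
| Pseudo-dimension $d\le1/\eta$ (worst case) | $d\eta$ |
| Unit ball of any bounded kernel | $\sup_{\lambda\le1}\min\{\lambda,\eta N(\lambda)\}$ |
| Kernel with $N(\lambda)\asymp\lambda^{-1/\beta}$ | $\eta^{\beta/(\beta+1)}$ |
| Nondecreasing functions on $\mathbb R$ | $\eta^{2/3}$ |
| $s$-Hölder ball on $[0,1]^D$, $2s\ge D$ | $\eta^{2s/(2s+D)}$ |
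| $s$-Hölder ball on $[0,1]^D$, $2s<D$ | $\eta^{s/D}$ |

In the ridge example, a rare point of high leverage controls the prediction at typical points. Our kernel algorithm prevents this by fitting a nested sequence of regressions with increasing caps on leverage. Each test point uses the fits whose caps match its own leverage. The fit with cap $\theta$ can be moved by about $\eta\theta$, but it is used on only an $N(\lambda)/\theta$ fraction of test points. Nesting ensures that the combined predictor competes with the best single function.

General classes have no leverage scores. There we build the predictor as a sum of increments of decreasing $L_1$ size. The law of an increment of size $\delta$ can be distorted by a relative amount of about $d\eta/\delta$, so each scale costs about $d\eta$. The main obstacle is that poison can reverse the ranking of two distant hypotheses with nearly equal loss. We therefore compare only clipped corrections to the current predictor. If the chosen correction is far from that of the best hypothesis, their midpoint gains enough from curvature to pay for the selection error.

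### 1.3 Related Work

**Targeted poisoning.** Targeted attacks appear in the taxonomy of Barreno et al. (2006). Levine and Feizi (2021) certify predictions by voting over disjoint subsamples, and Gao et al. (2021) study learnability. Hanneke et al. (2022) give the realizable rate and an agnostic bound with a multiplicative constant on the optimal error. The closest work is Chornomaz et al. (2025), whose optimal agnostic classifier is randomized. For regression, Zhao and Wan (2024) obtain rates for a well-specified Lipschitz regression function under assumptions on the design. Hayase and Oh (2023) and Granziol (2026) analyze attacks on kernel regression.

**Leverage and sensitivity.** Pavlovic et al. (2025) bound the effect of one example on a kernel prediction by the largest leverage score. They control that score through an independent covariate sample and uniformly bounded eigenfunctions. Lemma 4.5 uses the same leverage bound, with the score controlled by reweighting the poisoned sample. Our weights adapt the Lewis-weight iteration of Cohen and Peng (2015). Brown et al. (2024) use stable leverage filtering for private least squares. Our accuracy argument is the be-the-leader inequality of Kalai and Vempala (2005).

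**Stable selection and aggregation.** Dagan and Feldman (2020) and Chornomaz et al. (2025) run the exponential mechanism of McSherry and Talwar (2007) over the labelings of a subsample. We also use the labeling comparison of Beimel et al. (2015), and a score combining disagreement with loss as in Li et al. (2025). Phased localization is standard in private convex optimization (Feldman et al., 2020). The gain from segments and midpoints is used for aggregation by Audibert (2007) and Mendelson (2019). Our lower bound evaluates an offset Rademacher average in the sense of Liang et al. (2015).

## 2 Problem Formulation and Preliminaries

We write $[v]_a=\max\{-a,\min\{a,v\}\}$ for clipping and $\{v\}_a=v-[v]_a$ for the remainder. The letters $c,C,C_1,\dots$ in bounds denote positive absolute constants.

### 2.1 Kernels and Effective Dimension

Let $k$ be a kernel with feature map $\phi$ and $\sup_xk(x,x)=1$. Let $\mathcal F_k$ be the unit ball of its reproducing kernel Hilbert space. For a measure $\mu$, put

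$$
\Sigma_\mu=\int\phi(x)\phi(x)^\top d\mu,\qquad d_\lambda(\mu)=\operatorname{tr}\big(\Sigma_\mu(\Sigma_\mu+\lambda I)^{-1}\big).
$$

Let $N(\lambda)$ be the supremum of $d_\lambda(\mu)$ over empirical distributions $\mu$, and define

$$
r_k(\eta)=\sup_{0<\lambda\le1}\min\{\lambda,\eta N(\lambda)\}.
$$

Since $N(1)\ge1/2$, we have $r_k(\eta)\ge\eta/2$ for $\eta\le1$.

### 2.2 Scale-Sensitive Dimensions

**Definition 2.1.** The pseudo-dimension of a class $\mathcal G$ is the VC dimension of the sets $\{(x,z):g(x)>z\}$, $g\in\mathcal G$. Let $d(a)$ be the least $d\ge1$ for which some class of pseudo-dimension at most $d$ approximates every $f\in\mathcal F$ within $a$ in the supremum norm.

This is the inverse of the width studied by Maiorov and Ratsaby (1999). Up to the convention $d\ge 1$, it is bounded both by the pseudo-dimension of $\mathcal F$ and by the binary logarithm of its supremum-norm covering number.

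**Definition 2.2.** The class $\mathcal F$ contains an *$(m,a)$-cube* if there are points $x_1,\dots,x_m$ and centers $s_i\in[-\frac12,\frac12]$ such that, for every $v\in[-a,a]^m$, some $f\in\mathcal F$ has $f(x_i)=s_i+v_i$ for all $i$. Let $m(a)$ be the supremum of such $m$.

For a convex class with values in $[-\frac12,\frac12]$, $m(a)$ is the fat-shattering dimension. Our upper and lower bounds apply the same functional to these two dimensions:

$$
\Psi(d,\varepsilon)=\sup_{0<a\le1}\min\Big\{\varepsilon d(a),\ a\sqrt{\varepsilon d(a)},\ a\Big\}.
$$

### 2.3 Problem statement

Learners may output functions outside $\mathcal F$. By Jensen's inequality, averaging over a learner's coins cannot increase its risk, so we consider deterministic learners. As usual, we assume that the suprema defining the risk are measurable.

Our learners are *rules* $Q\mapsto\hat f_Q$, defined on finitely supported distributions and applied to the empirical distribution of the poisoned sample. Throughout, $\varepsilon=\eta+1/n$.

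**Lemma 2.3.** Suppose that every empirical distribution $P$ satisfies

$$
\mathop{\mathbb E}_{(x,y)\sim P}\ \sup_{Q:\,\mathrm{TV}(P,Q)\le\varepsilon}(\hat f_Q(x)-y)^2\le\inf_{f\in\mathcal F}\mathcal L_P(f)+\alpha(P).
$$

Then the excess risk is at most $\mathbb E\,\alpha(P)$, where $P$ is the empirical distribution of $n+1$ draws from $\mathcal D$.

*Proof.* Form $P$ from $S$ and the test example. Every poisoned empirical distribution is within $\varepsilon$ of $P$. By exchangeability, the test example has law $P$ given $P$. Finally, $\mathbb E\inf_f\mathcal L_P(f)\le\inf_f\mathcal L_{\mathcal D}(f)$. ∎

## 3 Algorithm Description

### 3.1 Nested Leverage-Capped Regression

For an operator $A\succeq\lambda I$ and a cap $\theta\ge1$, define the leverage and the weight

$$
s_A(x)=\langle\phi(x),A^{-1}\phi(x)\rangle,\qquad w_{A,\theta}(x)=\min\big\{1,(\theta/s_A(x))^{1-1/J}\big\},
$$

where $J=\lceil\log_2(1/\lambda)\rceil$ and the weight is $1$ if $s_A(x)=0$.

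> **Algorithm 1: NLR.** Input: a measure $Q$ and $\lambda\in(0,1/4]$.
>
> 1. For $j=0,\dots,J$, set $\theta_j=2^j$ and solve $A_j=\lambda I+\int w_{A_j,\theta_j}\,\phi\phi^\top dQ$. Put $w_j=w_{A_j,\theta_j}$ and $w_{-1}=0$.
> 2. For each $j$, let $f_j$ minimize $\int w_j(x)(f(x)-y)^2dQ+\lambda\|f\|^2$ over $\mathcal F_k$.
> 3. Output $\hat f_Q(x)=\sum_{j=0}^J\big(w_j(x)-w_{j-1}(x)\big)f_j(x)$.

Appendix A shows that fixed-point iteration solves Step 1 at a geometric rate. Step 2 minimizes a convex quadratic over a ball. Both steps work in the span of the training features, so NLR can be computed from kernel evaluations in polynomial time to any prescribed precision.

### 3.2 Clipped Midpoint Chaining

Our general learner, CMC, consists of a sequence of selection problems and a stable procedure for solving them. Put $\psi=\Psi(d,\varepsilon)$ and

$$
L=\lceil\log_2(1/\psi)\rceil,\qquad R=2L+8,\qquad\Lambda=324R^4,\qquad\delta_t=2^{-t}.
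$$

Choose integers $t_0,T$ with $r:=\delta_{t_0}\in[\sqrt\psi,2\sqrt\psi)$ and $\delta_T\in[L^{C_1}\psi,2L^{C_1}\psi)$. The constant $C_1$ is fixed in Appendix C. If $\psi$ exceeds a small absolute constant, CMC predicts zero. We may therefore assume that $t_0<T\le L$, $r\le1/5$ and $r^2\le\delta_T$.

For $t_0\le t\le T$, take a class attaining $d(\delta_t/2)$, clip its values to $[-1,1]$, and round them to the nearest multiple of $\delta_t$. These monotone maps do not increase pseudo-dimension. Call the result $\mathcal F^{[t]}$. Every $f\in\mathcal F$ has an approximation $f^{[t]}\in\mathcal F^{[t]}$ with $\|f-f^{[t]}\|_\infty\le\delta_t$.

The selection steps below are numbered consecutively $j=1,\dots,K$. A *candidate* is a pair $(f,I)$ with $f\in\mathcal F^{[t_0]}$ and $I\subseteq\{1,\dots,K\}$. Each candidate carries a *gap* function $\Delta$, initially equal to $f$.

> **Algorithm 2: the selection scheme.** Start with $g=p=G_0=0$. In phase $t=0,\dots,T-1$, put $\tau=\Lambda\delta_t$ and proceed as follows.
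>
> 1. **Coarse steps.** For $l=0,1,\dots$, while $a:=4(5/8)^l\ge\delta_t$:
>    - Give each candidate, with clipped gap $b=[\Delta]_a$, the cost
>    $$V^Q=\frac1a\,\mathbb E_Q\big[b^2+2b(g+p-y)\big]+\frac{104R}{a}\Big(\mathbb E_Q|b|-\tau(1+l/R)\Big)_+.$$
>    - Select a candidate. Let $\hat b$ be its clipped gap and $u=\frac12\{\hat b\}_{a/4}$.
>    - Set $g\leftarrow g+u$. With $j$ the current step number, update each candidate by
>    $$\Delta\leftarrow\Delta-u+\tfrac12\mathbf 1\{j\in I\}\,\big(\hat b-[\Delta]_a\big).$$
> 2. **Clipping.** Set $\Delta\leftarrow[g+\Delta]_2-[g]_2$ for each candidate, and then $g\leftarrow[g]_2$.
> 3. **Fine step**, if $t\ge t_0$. Select $\hat q$ among the functions $q\in\mathcal F^{[t+1]}-\mathcal F^{[t]}$ with $\|q\|_\infty\le2\delta_t$, using the cost $V^Q=\delta_t^{-1}\mathbb E_Q[q(g+p-y)]$. Set $p\leftarrow p+\hat q$.
> 4. Set $G_{t+1}=g+p$.

Each phase has between $1$ and $R$ coarse steps, and $K\le R^2$. We identify a candidate with the function $x\mapsto(f(x),I)$. Step $j$ then selects $c_j$ from a fixed class $\mathcal C_j$ of functions with a common finite range, at cost $V_j^Q(c_1,\dots,c_j)$. All updates are pointwise, so $G_t(x)$ is a function of the values $c_i(x)$ from the phases before $t$.

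**Definition 3.1.** A step $j$ in phase $t$ has tolerance $\rho_j=\delta_t$ if it is coarse and $\rho_j=r^2/\delta_t$ if it is fine. A sequence $c_1,\dots,c_K$ is *admissible for $P$* if, for every $j$,

$$
V_j^P(c_1,\dots,c_j)\le\inf_{c\in\mathcal C_j}V_j^P(c_1,\dots,c_{j-1},c)+\rho_j.
$$

### 3.3 Stable Selection

We store each selection through random bits on a subsample and refresh this description at every step.

An *entry* for a class $\mathcal C$ is a pair $(x,\xi)$, where $\xi$ maps the range of $\mathcal C$ to $\{0,1\}$. A function $c$ assigns this entry the bit $\xi(c(x))$. A *record* $\pi$ is a list of entries with the bits assigned by some $c\in\mathcal C$, and any such $c$ *fits* $\pi$. For arbitrary $c\in\mathcal C$, let $\mathrm{Ham}(c,\pi)$ count the bits on which it disagrees with $\pi$.

Given an energy $U:\mathcal C\to\mathbb R$, the procedure $\mathrm{Draw}(\mathcal C,m,U)$ samples $m$ independent entries, with $x$ drawn from $Q$ and $\xi$ independent and uniform. It then chooses among the finitely many records on these entries with probability proportional to

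$$
\exp\big(-\inf\{U(c):c\text{ fits }\pi\}\big).
$$

To *decode* a record, split it into $4L$ equal blocks. Choose a function fitting each block, by a fixed rule that sees only that block. The decoded value at $x$ is the most frequent of their values, with ties broken in a fixed order.

Let $d_0=16r^2/\varepsilon$, $H_0=C_2R^2d_0$, $B=144R$ and $\Gamma=100BR^4$. For step $j$ in phase $t$, put

$$
m_j=4L\lceil\Gamma H_0/\delta_t\rceil,\qquad\beta_j=4H_0/\delta_t.
$$

> **Algorithm 3: CMC.** For $j=1,\dots,K$:
>
> 1. For each $i<j$, set $\pi_{i,j}=\mathrm{Draw}\big(\mathcal C_i,m_j,\mathrm{Ham}(\cdot,\pi_{i,j-1})\big)$.
> 2. Set $\pi_{j,j}=\mathrm{Draw}(\mathcal C_j,m_j,U_j)$, where
> $$U_j(c)=\inf_{c_1,\dots,c_{j-1}}\Big[\sum_{i<j}\mathrm{Ham}(c_i,\pi_{i,j})+\beta_jV_j^Q(c_1,\dots,c_{j-1},c)\Big].$$
> 3. If step $j$ ends phase $t$, let $Z_{t+1}$ be $G_{t+1}$ evaluated at the decoded values of $\pi_{1,j},\dots,\pi_{j,j}$.
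>
> Output $\hat f_Q(x)=\mathbf E_QZ_T(x)$, where $\mathbf E_Q$ averages over all draws. We set $Z_0=0$.

## 4 Performance Analysis

We first state the guarantees for the two learners and the lower bound.

**Theorem 4.1.** For every $\mathcal D,n,\eta$ and $\lambda\in(0,1/4]$, the excess risk of NLR over $\mathcal F_k$ is at most

$$
\lambda+640J^2\Big(\eta+\frac1n\Big)\Big(1+\min\{d_\lambda(\mathcal D),N(\lambda)\}\Big).
$$

**Theorem 4.2.** For every nonempty $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and every $\mathcal D,n,\eta$, the excess risk of CMC is at most $C\psi\log^C(e/\psi)$, where $\psi=\Psi(d,\eta+1/n)$. In particular, it is $\tilde O(d\eta+d/n)$ when $\mathcal F$ has pseudo-dimension at most $d$, for $d\ge1$.

**Theorem 4.3.** For every $\mathcal F$ containing a cube, every $n$ and every $\eta\in(0,1]$,

$$
\mathcal E(\mathcal F,n,\eta)\ge\tfrac1{25}\Psi(m,\eta)-e^{-\eta n/6}.
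$$

**Corollary 4.4.** For every kernel with $\sup_xk(x,x)=1$, every $\eta\in(0,1]$ and $n\ge C\eta^{-1}\log(2/\eta)$,

$$
c\,r_k(\eta)\le\mathcal E(\mathcal F_k,n,\eta)\le C\,r_k(\eta)\log^2\big(2/r_k(\eta)\big).
$$

The other rows of the table follow by substitution. The class of all $[-1,1]$-valued functions on $d$ points has pseudo-dimension $d$ and contains a $(d,1)$-cube. If $d(a)\lesssim a^{-\nu}\lesssim m(a)$ for small $a$, then both values of $\Psi$ have order $\eta^{2/(2+\nu)}$ for $\nu\le2$ and $\eta^{1/\nu}$ for $\nu\ge2$. Nondecreasing functions have $\nu=1$, by rounding their values and by perturbing a staircase. Hölder balls have $\nu=D/s$, by the classical entropy bound and disjoint bump functions.

Theorem 4.1 rests on the following pointwise sensitivity bound.

**Lemma 4.5.** Let $\mu\le\mu'$ be finitely supported measures of mass at most one whose masses differ by at most $\varepsilon$. Let $(s,w,f)$ and $(s',w',f')$ be their leverages, weights and fits at a cap $\theta$ of NLR. If $\zeta:=2J\varepsilon\theta\le1/2$, then at every $x$,

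$$
s'\le s\le2s',\qquad0\le w'-w\le\zeta,\qquad w'|f'-f|\le6\zeta.
$$

For Theorem 4.2 we need three lemmas. From here on, $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under a fixed empirical distribution $P$. The first lemma shows that coarse early selections still lead to an accurate final predictor.

**Lemma 4.6.** Every sequence admissible for $P$ satisfies $\|G_{t+1}-G_t\|_1\le2R\Lambda\delta_t$ for all $t<T$, and

$$
\mathcal L_P(G_T)\le\inf_{f\in\mathcal F}\mathcal L_P(f)+5L\Lambda r^2+16\Lambda\delta_T.
$$

The second transfers these properties to Algorithm 3. Put $Y_t=Z_{t+1}-Z_t$. Given the records through phase $t$, let $W_t(x)$ be the supremum of $|Y_t(x)|$ over all lists of records obtained by changing fewer than $L$ entries in total, together with their bits.

**Lemma 4.7.** We have $\mathbf E_P\|W_t\|_1\le3R\Lambda\delta_t$ and

$$
\mathbf E_P\mathcal L_P(Z_T)\le\inf_{f\in\mathcal F}\mathcal L_P(f)+5L\Lambda r^2+17\Lambda\delta_T.
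$$

The third bounds the effect of every attack by one envelope that does not depend on the attack. Let $M_t$ be the number of entries drawn through phase $t$, and let $\chi=4e^4$.

**Lemma 4.8.** If $\chi\varepsilon M_t\le1$, then for every $x$ and every $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$,

$$
|\mathbf E_QY_t(x)-\mathbf E_PY_t(x)|\le5\chi\varepsilon M_t\,\mathbf E_PW_t(x)+24\psi.
$$

Since $\varepsilon M_t=\tilde O(\psi/\delta_t)$, each phase contributes $\tilde O(\psi)$ to the average displacement. Appendix C completes the proof.

## 5 Conclusion

Agnostic regression with the square loss admits fast rates under targeted poisoning. The rates are tight up to logarithms for every bounded kernel, for pseudo-dimension $d$ in the worst case, and whenever $d(a)$ and $m(a)$ have the same order. CMC is not computationally efficient, and we have not optimized its logarithmic factors. We do not know whether $d(a)$ can be replaced by the fat-shattering dimension for all classes.

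## Appendix A. Kernel Bounds

**The fixed point.** Put $\kappa=1/J$ and let $\mu$ be finitely supported with mass at most one. The map $\Phi(A)=\lambda I+\int w_{A,\theta}\phi\phi^\top d\mu$ is nondecreasing in $A$, $\mu$ and $\theta$. It also satisfies $\Phi(zA)\preceq z^{1-\kappa}\Phi(A)$ for $z\ge1$.

Its iterates $A^{(i)}$ from $\lambda I$ increase, are bounded by $(1+\lambda)I$, and differ from $\lambda I$ only on a fixed finite-dimensional space. They therefore converge to a fixed point. By induction, every fixed point $A$ satisfies

$$
A^{(i)}\preceq A\preceq(1+1/\lambda)^{(1-\kappa)^i}A^{(i)}.
$$

This gives uniqueness and geometric convergence. Comparing iterates shows that $A$ is nondecreasing in $\mu$ and $\theta$. Since $s_A\le1/\lambda\le2^J$, we obtain

$$
0\le w_0\le\dots\le w_J=1,\qquad\min\{s_A,\theta\}\le w_{A,\theta}\,s_A\le2\theta.\tag{1}
$$

In particular, the output of NLR is a pointwise convex combination of the fits and lies in $[-1,1]$.

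**Proof of Lemma 4.5.** Write $\mu'=\mu+\nu$, with fixed points $A\preceq A'$. Then $s'\le s$ and $w\le w'$. Define

$$
z=\operatorname{tr}\big(A'^{-1}(A'-A)\big)=\int(w'-w)s'\,d\mu+\int w's'\,d\nu.
$$

Where $s'>0$, concavity gives $w'/w\le(s/s')^{1-\kappa}\le1+(1-\kappa)(s/s'-1)$. Hence $(w'-w)s'\le(1-\kappa)w(s-s')$ everywhere. Moreover,

$$
\int w(s-s')\,d\mu=\operatorname{tr}\big((A-\lambda I)(A^{-1}-A'^{-1})\big)\le\operatorname{tr}\big(A(A^{-1}-A'^{-1})\big)=z.
$$

By (1), $z\le(1-\kappa)z+2\theta\varepsilon$, so $z\le\zeta$. Thus $A\succeq(1-\zeta)A'$, which gives $s\le2s'$ and $w\ge(1-\zeta)w'$.

Let $O,O'$ be the objectives minimized by $f,f'$, and put $v=f'-f$. The two first-order optimality conditions give

$$
2\|v\|_{A'}^2=\langle\nabla O'(f')-\nabla O'(f),v\rangle\le-\langle\nabla(O'-O)(f),v\rangle.
$$

Since $|f(x)-y|\le2$ and $|v(x)|\le\sqrt{s'(x)}\,\|v\|_{A'}$,

$$\|v\|_{A'}\le2\int(w'-w)\sqrt{s'}\,d\mu+2\int w'\sqrt{s'}\,d\nu.
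$$

Where $w'>w$, we have $s>\theta$ and therefore $s'\ge\theta/2$. The first integral is thus at most $\zeta\sqrt{2/\theta}$. By (1), $w'\sqrt{s'}\le\sqrt{2\theta}$, so the second is at most $\varepsilon\sqrt{2\theta}\le\frac12\zeta\sqrt{2/\theta}$. Consequently,

$$
w'(x)|v(x)|\le\sqrt{2\theta}\cdot3\zeta\sqrt{2/\theta}=6\zeta.\qquad∎
$$

**Proof of Theorem 4.1.** Run NLR on $P$. Let $o_j$ be the minimum value in Step 2, with $o_{-1}=0$. Evaluating the previous objective at $f_j$ gives

$$
o_j\ge o_{j-1}+\mathbb E_P[(w_j-w_{j-1})(f_j-y)^2].
$$

Summing and applying Jensen's inequality yields $\mathcal L_P(\hat f_P)\le o_J\le\inf_{\mathcal F_k}\mathcal L_P+\lambda$.

Let $\mathrm{osc}(x)=\sup_{\mathrm{TV}(P,Q)\le\varepsilon}|\hat f_Q(x)-\hat f_P(x)|\le2$. We claim that

$$
\mathbb E_P\,\mathrm{osc}\le160J^2\varepsilon\big(1+d_\lambda(P)\big).\tag{2}
$$

Put $\zeta_j=2J\varepsilon\theta_j$. The claim is immediate if $\zeta_0>1/2$. Otherwise, let $j_*$ be the last level with $\zeta_j\le1/2$. Define $\mathcal B_j=\{x:s_{A_j}(x)>\theta_j/2\}$ using the run on $P$. By (1) and $A_j-\lambda I\preceq\Sigma_P$,

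$$
\tfrac12\theta_jP(\mathcal B_j)\le\operatorname{tr}\big(A_j^{-1}(A_j-\lambda I)\big)\le d_\lambda(P).
$$

Apply Lemma 4.5 to the pairs $P\wedge Q\le P$ and $P\wedge Q\le Q$. For $j\le j_*$, the $j$th summand of the output changes by at most $8\zeta_j$ in each comparison. Also, if $x\notin\mathcal B_j$, then $w_j(x)=1$ under both $P$ and $Q$, so all later summands vanish at $x$. Therefore

$$
\mathbb E_P\,\mathrm{osc}\le16\zeta_0+\sum_{j=1}^{j_*}16\zeta_jP(\mathcal B_{j-1})+2P(\mathcal B_{j_*})\mathbf 1\{j_*<J\}.
$$

If $j_*<J$, then $1/\theta_{j_*}<8J\varepsilon$. The three terms are at most $32J\varepsilon$, $128J^2\varepsilon d_\lambda(P)$ and $32J\varepsilon d_\lambda(P)$, proving (2).

The loss is $4$-Lipschitz on $[-1,1]$. The theorem now follows from Lemma 2.3, because $d_\lambda(P)\le N(\lambda)$ and, by concavity in the covariance operator, $\mathbb E\,d_\lambda(P)\le d_\lambda(\mathcal D)$. ∎

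## Appendix B. Localization

The following bounds hold for arbitrary selected values. We always have $|p|\le4r$. After clipping, $|g|\le2$, $|g+\Delta|\le2$ and $|\Delta|\le4$. During a phase, $|g|\le2+\frac38\sum_l4(5/8)^l\le6$. Hence $|G_t|\le3$ and, in a coarse step,

$$
|b^2+2b(g+p-y)|\le20|b|.\tag{3}
$$

**Proof of Lemma 4.6.** Fix $f\in\mathcal F$. We follow a candidate $(f^{[t_0]},I)$, deciding at step $j$ whether $j\in I$. This is legitimate because its gap before step $j$ depends only on earlier membership decisions. In phase $t$, define

$$
e=f-f^{[\max(t,t_0)]},\qquad h=g+\Delta+p+e.
$$

Initially $h=f$, and always $|e|\le\min\{r,\delta_t\}$. We show that each phase starts with $\|\Delta\|_1\le\Lambda\delta_t$ and that only fine steps increase $\mathcal L_P(h)$. The first property holds at $t=0$.

Fix a phase. Write $\delta=\delta_t$, $\tau=\Lambda\delta$, $\tau_l=\tau(1+l/R)$ and $\sigma=\tau/(2R^2)$. Before its $l$th coarse step, with amplitude $a$, we maintain

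$$
\|\Delta\|_1\le\tau_l,\qquad\|\{\Delta\}_a\|_1\le l\sigma.\tag{4}
$$

These bounds hold for $l=0$, since $|\Delta|\le4$.

*The selected correction.* Our candidate's clipped gap $b=[\Delta]_a$ incurs no penalty. Put $z=(\|\hat b\|_1-\tau_l)_+$. Admissibility gives

$$
\mathcal L_P(g+p+\hat b)-\mathcal L_P(g+p+b)+104Rz\le a\delta.\tag{5}
$$

By (3), $104Rz\le4\delta+20(2\tau_l+z)\le84\tau+20z$. Hence $z\le\tau/R$ and

$$
\|\hat b\|_1\le\tau_{l+1}\le2\tau.\tag{6}
$$

Let $v=(\hat b-b)/2$. Wherever $\Delta>a$, we have $b=a\ge\hat b$, and the symmetric statement holds where $\Delta<-a$. Thus $v\{\Delta\}_a\le0$ pointwise. Inequality (5) also implies

$$
4\mathbb E_P[v(g+p+b-y)]+4\|v\|_2^2\le a\delta.
$$

Using $h-y=(g+p+b-y)+\{\Delta\}_a+e$ and $\delta\le a$, we obtain

$$
\mathcal L_P(h+v)-\mathcal L_P(h)\le\tfrac12a\delta-\|v\|_2^2+2\delta\|v\|_2\le\tfrac52a\delta-\tfrac12\|v\|_2^2.\tag{7}
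$$

*Case 1: $\|v\|_2^2\ge5a\delta$.* Include this step in $I$. Then $h$ becomes $h+v$, whose loss is no larger by (7). The new gap is

$$
\Delta'=\{\Delta\}_a+\tfrac12b+\tfrac12[\hat b]_{a/4}.
$$

The last two terms sum to at most $5a/8$ in absolute value, so $\|\{\Delta'\}_{5a/8}\|_1\le l\sigma$. Also, $\|\Delta'\|_1\le R\sigma+\frac12\tau_l+\frac12\tau_{l+1}=\tau_{l+1}$.

*Case 2: $\|v\|_2^2<5a\delta$.* Exclude this step from $I$. Then $h$ is unchanged and

$$
\Delta'=\{\Delta\}_a+\big(b-\tfrac12\{b\}_{a/4}\big)+v',\qquad v'=\tfrac12\big(\{b\}_{a/4}-\{\hat b\}_{a/4}\big).
$$

The middle term is at most $\min\{|b|,5a/8\}$ in absolute value. We have $|v'|\le|v|$. By Markov's inequality and (6), the support of $v'$ has mass at most $16\tau/a$. Cauchy–Schwarz gives

$$
\|v'\|_1\le\sqrt{80\tau\delta}\le9\tau/\sqrt\Lambda=\sigma.
$$

Both quantities in (4) therefore increase by at most $\sigma$. This proves (4) for $l+1$ in both cases.

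*End of the phase.* The coarse steps end with $a<\delta$, so $\|\Delta\|_1\le\delta+R\sigma\le\tau/2$. Clipping does not increase $|\Delta|$. It does not increase the loss of $h$ either, because $y-p-e\in[-2,2]$.

If there is a fine step, then $q=f^{[t+1]}-f^{[t]}$ is available in it. The function $h$ changes by $v=\hat q-q$, with $|v|\le4\delta$. Admissibility gives $\mathbb E_P[v(g+p-y)]\le r^2$. Since $\delta\le r$, the loss increases by at most

$$
2r^2+8\delta(\tau/2+\delta)+16\delta^2\le5\Lambda r^2.
$$

After all phases, $\mathcal L_P(h)\le\mathcal L_P(f)+5L\Lambda r^2$ and $\|h-G_T\|_1\le2\Lambda\delta_T$. Both functions take values in $[-3,3]$, where the loss is $8$-Lipschitz. This proves the risk bound.

Finally, (6) gives $\|u\|_1\le\tau$ in every coarse step, and clipping cannot move $g$ farther from its value at the start of the phase. Thus $\|G_{t+1}-G_t\|_1\le R\tau+2\delta\le2R\Lambda\delta_t$. ∎

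## Appendix C. Stability Analysis

Write $\mathrm{dis}(c,c')=P(c(x)\ne c'(x))$. For step $j$ in phase $t$, define

$$
(\omega_j,d_j)=\begin{cases}(1,\ d_0)&\text{if it is coarse},\\(\delta_t,\ d_0r^2/\delta_t^2)&\text{if it is fine},\end{cases}\qquad H_j=C_2R^2d_j.
$$

Since $r^2\le\delta_T$, these choices give

$$
\omega_jH_j\le H_0,\qquad\rho_j=\delta_tH_j/H_0\ge\delta_t.\tag{8}
$$

**Lipschitz bounds.** The normalized integrands in the costs are bounded by $20$ in absolute value. The penalty is a $104R$-Lipschitz function of the mean of $|b|/a\in[0,1]$. Changing a fine selection $c_i$ at $x$ leaves $g$ and all gaps unchanged, and changes $p(x)$ by at most $4\omega_i$. Therefore

$$
|V_j^Q(\mathbf c)-V_j^P(\mathbf c)|\le B\,\mathrm{TV}(P,Q),\tag{9}
$$

$$
|V_j^P(\mathbf c)-V_j^P(\mathbf c')|\le B\,\mathrm{dis}(c_j,c_j')+B\sum_{i<j}\omega_i\,\mathrm{dis}(c_i,c_i'),\tag{10}
$$

$$
|G_t(\mathbf c)(x)-G_t(\mathbf c')(x)|\le B\sum_i\omega_i\mathbf 1\{c_i(x)\ne c_i'(x)\}.\tag{11}
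$$

The last sum is over the steps before phase $t$, and (11) holds for arbitrary selected values.

**Growth bounds.** For $a>\psi$, the definition of $\psi$ gives $\varepsilon d(a)\le\max\{\psi,\psi^2/a^2\}$. Hence the one or two classes $\mathcal F^{[t]}$ defining $\mathcal C_j$ have pseudo-dimension at most $d_j$. Each has at most $3/\psi$ values. Let $\Pi_j$ be the largest number of restrictions of $\mathcal C_j$ to $2m_K$ points. Sauer's lemma, applied to pairs of a point and a threshold, gives

$$
\Pi_j\le2^K\Big(\frac{6e\,m_K}{\psi d_j}\Big)^{2d_j}.
$$

Here $16\le d_0\le d_j\le m_K$, since $\psi\ge\varepsilon$ in the regime considered, and $m_K/d_0\le C_2L^{O(1)}/\psi$. Thus $\ln\Pi_j\le R^2+O(d_j(L+\ln C_2))$. Put $\gamma=\psi/(R^4(4L+2))$. For a sufficiently large absolute $C_2$, independent of $C_1$,

$$
H_j\ge\ln(4\Pi_j^2/\gamma).\tag{12}
$$

We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. For a family of events with growth function $\Pi$ and an independent sample of size $m$, with probability at least $1-\gamma$, every event has probability at most twice its empirical frequency plus $4\ln(4\Pi(2m)/\gamma)/m$.

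**Proof of Lemma 4.7.** Run Algorithm 3 on $P$.

*A good event.* Two functions assign different bits to a random entry with probability $\mathrm{dis}(c,c')/2$. By (12), on any given record or block of size $m$ for $\mathcal C_i$, except with probability $\gamma$,

$$
\mathrm{dis}(c,c')\le\frac8m\big(\text{number of differing bits}+H_i\big)\quad\text{for all }c,c'\in\mathcal C_i.\tag{13}
$$

Also, a draw for $\mathcal C_i$ chooses a record whose energy exceeds the minimum by $H_i$ or more with probability at most $\Pi_ie^{-H_i}\le\gamma$.

There are at most $R^4$ draws. With probability at least $1-\psi$, inequality (13) therefore holds on all records and blocks, and each $\pi_{i,j}$ is fitted by some $c_{i,j}$ whose energy is within $H_i$ of the infimum. Work on this event, and put $c_i^*=c_{i,K}$.

*Drift.* A refreshing draw has minimum energy zero, so (13) gives $\mathrm{dis}(c_{i,j+1},c_{i,j})\le16H_i/m_j$. For step $j$ in phase $t$ and $i\le j$, it follows that

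$$
\mathrm{dis}(c_i^*,c_{i,j})\le16K(H_i/H_0)\delta_t/\Gamma.
$$

By (8) and $\Gamma\ge100BK^2$,

$$
B\sum_{i\le j}\omega_i\,\mathrm{dis}(c_i^*,c_{i,j})\le0.16\,\delta_t,\qquad B\,\mathrm{dis}(c_j^*,c_{j,j})\le0.16\,\rho_j.\tag{14}
$$

*Admissibility.* Put $\tilde V(c)=V_j^P(c_{1,j},\dots,c_{j-1,j},c)$. Clearly $U_j(c)\le\beta_j\tilde V(c)$. Conversely, (10) and (13) give, for all $c_1,\dots,c_{j-1}$,

$$
V_j^P(c_1,\dots,c_{j-1},c)\ge\tilde V(c)-\frac{8B}{m_j}\sum_{i<j}\omega_i\big(\mathrm{Ham}(c_i,\pi_{i,j})+H_i\big).
$$

Since $8B\beta_j\le m_j$, the Hamming terms are absorbed by those in $U_j$. Hence $U_j(c)\ge\beta_j(\tilde V(c)-0.08\,\delta_t)$. As $H_j/\beta_j=\rho_j/4$,

$$
\tilde V(c_{j,j})\le\inf_c\tilde V(c)+0.33\,\rho_j.
$$

By (10) and (14), passing to $c_1^*,\dots,c_j^*$ changes the left side by at most $0.32\rho_j$ and the infimum by at most $0.16\rho_j$. The sequence $\mathbf c^*$ is therefore admissible.

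*Decoding.* Let step $j$ end phase $t$. By (13), each function fitting a block of $\pi_{i,j}$ disagrees with $c_{i,j}$ on mass at most $8(H_i/H_0)\delta_t/\Gamma$. The set where at least $L$ of the $4L$ chosen functions disagree with $c_{i,j}$ has at most four times this mass. Outside that set, the decoded value is $c_{i,j}(x)$, even after fewer than $L$ blocks are changed.

By (8), (11) and (14), there is thus a single function of $L_1$ norm at most $0.48\,\delta_t\le\delta_{t+1}$ that bounds $|Z_{t+1}-G_{t+1}(\mathbf c^*)|$ under all such changes. Lemma 4.6 now gives

$$
\|W_t\|_1\le(2R\Lambda+2)\delta_t,\qquad\mathcal L_P(Z_T)\le\inf_{\mathcal F}\mathcal L_P+5L\Lambda r^2+(16\Lambda+8)\delta_T.
$$

Outside the good event, $W_t\le6$ and $\mathcal L_P(Z_T)\le16$. Taking expectations and using $\psi\le\delta_T$ completes the proof. ∎

**Proof of Lemma 4.8.** Put $M=M_t$. The entries are drawn independently of all earlier choices, so we can condition on the whole list $\mathbf z$ of $M$ entries. We compare the conditional laws of the bits in two ways.

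*(a) Changing the costs.* By (9), replacing $Q$ by $P$ changes $U_j$ by at most $\beta_jB\varepsilon$. Since $\sum_j\beta_jB\le M$ over the steps through phase $t$, the probability of every bit sequence changes by a factor of at most $e^{2\varepsilon M}$.

*(b) Changing an entry.* Replacing one entry changes the joint law of all the other bits by a factor of at most $\chi$.

To see this, consider the record containing that entry. The possible patterns on its other entries are unchanged, and each has one or two extensions. The total weight of a pattern is therefore between one and two times $\exp(-\inf U)$, where the infimum is over the functions realizing that pattern. Its conditional probability changes by a factor of at most $4$.

The entry and its bit enter at most two later energies: one selection and one refresh. Whatever the old and new bits are, each energy changes by at most $1$. Each of these two draws contributes a factor of at most $e^2$. This proves (b). Iterating and marginalizing gives a factor $\chi^i$ when $i$ entries are replaced.

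*Consequence.* Let $\bar W(\mathbf z)$ be the conditional mean of $W_t(x)$ when the costs use $P$. Suppose $\mathbf z'$ agrees with $\mathbf z$ outside a set of $i<L$ positions. Take the supremum of $|Y_t(x)|$ over all valid entries and bits at these positions. This supremum depends only on the remaining positions, and is at most $W_t(x)$ in the run on $\mathbf z$. By (a) and (b), with costs using either $P$ or $Q$,

$$
\mathbb E\big[|Y_t(x)|\ \big|\ \mathbf z'\big]\le e^{2\varepsilon M}\chi^i\,\bar W(\mathbf z).\tag{15}
$$

*Averaging over the entries.* Write $\mu=P\wedge Q$, $P=\mu+\nu_P$ and $Q=\mu+\nu_Q$, where $\nu_P,\nu_Q$ have mass at most $\varepsilon$. The maps $\xi$ have the same law in both runs. Expand $P^{\otimes M}$ and $Q^{\otimes M}$ according to the set of positions that use $\nu_P$ or $\nu_Q$.

- By (a) and $\mu\le P$, the terms for the empty set differ by at most $(e^{2\varepsilon M}-1)\mathbf E_PW_t(x)\le3\varepsilon M\,\mathbf E_PW_t(x)$.
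- For a set of size $1\le i<L$, apply (15), averaging the corresponding entries of $\mathbf z$ over fresh draws from $P$. Since $\mu\le P$, the term has absolute value at most $e^{2\varepsilon M}(\chi\varepsilon)^i\mathbf E_PW_t(x)$. In each expansion, the coefficients sum to at most $e^{2\varepsilon M}((1+\chi\varepsilon)^M-1)\le2\chi\varepsilon M$.
- In each expansion, the sets of size at least $L$ have total mass at most $\sum_{i\ge L}(\varepsilon M)^i\le2\psi$. Since $|Y_t|\le6$, they contribute at most $12\psi$.

Adding these bounds proves the lemma. ∎

**Proof of Theorem 4.2.** If $\psi$ exceeds the constant in Section 3.2, predicting zero has excess risk at most $1$, which suffices. Otherwise, the sample sizes give

$$
\varepsilon M_t\le\varepsilon R^4\cdot8L\Gamma H_0/\delta_t\le L^{C_3}\psi/\delta_t
$$

for an absolute $C_3$ independent of $C_1$. Set $C_1=C_3+8$, so that $\chi\varepsilon M_t\le1$ for all $t<T$. Since $Z_T=\sum_{t<T}Y_t$, Lemmas 4.7 and 4.8 give

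$$
\mathop{\mathbb E}_{x\sim P}\sup_{\mathrm{TV}(P,Q)\le\varepsilon}|\hat f_Q(x)-\hat f_P(x)|\le L\big(15\chi R\Lambda L^{C_3}+24\big)\psi.
$$

By Jensen's inequality and Lemma 4.7, $\mathcal L_P(\hat f_P)\le\inf_{\mathcal F}\mathcal L_P+L^{O(1)}\psi$. The loss is $8$-Lipschitz on $[-3,3]$, so Lemma 2.3 applies with $\alpha=L^{O(1)}\psi$. For pseudo-dimension at most $d$, we have $\psi\le\varepsilon d$. ∎

## Appendix D. Lower Bounds

**Proof of Theorem 4.3.** Fix an $(m,a)$-cube with $m\ge1$ and $a\le1$. Put $u=\min\{1,\eta m\}$ and $\ell=\lceil2/(\eta m)\rceil\le3/u$.

Create a population with $\ell$ individuals at each $x_i$. Give individual $(i,j)$ the label $s_i+\sigma_{ij}/2$, where the $\sigma_{ij}$ are independent uniform signs. Let $\mathcal D_\sigma$ be uniform over these $m\ell\ge2/\eta$ individuals.

If the test individual is $(i,j)$, the adversary replaces every training copy of that individual by $(x_i,s_i)$. The number of copies is binomial with mean at most $\eta n/2$. By Chernoff's bound, it exceeds $\eta n$ with probability at most $e^{-\eta n/6}$. This event is independent of $\sigma$.

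When the attack is within budget, the poisoned sample is independent of $\sigma_{ij}$ given the sampled individuals. The conditional expected loss is then at least $1/4$. Thus every learner has average risk at least $\frac14(1-e^{-\eta n/6})$.

For $0\le b\le a$, the class contains a function with $f(x_i)=s_i+b\operatorname{sign}(\sum_j\sigma_{ij})$. Khintchine's inequality gives $\mathbb E|\sum_j\sigma_{ij}|\ge\sqrt{\ell/2}$, so

$$
\mathbb E_\sigma\inf_{\mathcal F}\mathcal L_{\mathcal D_\sigma}\le\frac14-\frac b{\sqrt{2\ell}}+b^2\le\frac14-b\sqrt{u/6}+b^2.
$$

For $b=\min\{a,\sqrt u/5\}$, the improvement over $1/4$ is at least

$$
\frac{b\sqrt u}5\ge\frac1{25}\min\{\eta m,\ a\sqrt{\eta m},\ a\}.
$$

Some $\sigma$ attains at least the average excess risk. Taking the supremum over cubes proves the theorem. ∎

For kernels we use the restricted invertibility theorem of Spielman and Srivastava (2012) in the following form. If $G$ is an $M\times M$ matrix with $0\preceq G\preceq I$ and trace $z\ge4$, then it has a principal submatrix of order $\lfloor z/4\rfloor$ whose smallest eigenvalue is at least $z/(4M)$.

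**Proof of Corollary 4.4.** Fix $\lambda\le1$ and $M$ points with Gram matrix $\mathbf K$. The trace $z$ of $G=\mathbf K(\mathbf K+M\lambda I)^{-1}$ is the effective dimension of their empirical distribution.

Suppose $z\ge4$. Since $\mathbf K\succeq M\lambda G$, there are $m=\lfloor z/4\rfloor\ge z/8$ points whose Gram matrix satisfies $\mathbf K'\succeq\lambda mI$. Every $v\in[-\sqrt\lambda,\sqrt\lambda]^m$ then has an interpolant of squared norm $v^\top\mathbf K'^{-1}v\le1$. Hence $\mathcal F_k$ contains an $(m,\sqrt\lambda)$-cube, and the quantity $\Psi$ in Theorem 4.3 is at least $\min\{\lambda,\eta z/8\}$.

If $z<4$, any point with $k(x,x)\ge1/4$ gives a $(1,\frac12)$-cube. Then $\Psi\ge\eta/2\ge\eta z/8$.

Taking suprema and applying Theorem 4.3 yields

$$
\mathcal E(\mathcal F_k,n,\eta)\ge r_k(\eta)/200-e^{-\eta n/6}.
$$

The assumption on $n$ and the inequality $r_k(\eta)\ge\eta/2$ make the exponential term at most half of the first term.

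For the upper bound, predict zero if $r_k(\eta)>1/8$. Otherwise, take $\lambda=2r_k(\eta)$. The definition of $r_k$ forces $\eta N(\lambda)\le r_k(\eta)$. Theorem 4.1, with $1/n\le\eta\le2r_k(\eta)$, completes the proof. ∎
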